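# Critic-Actor Converges on All Realizable Average Reward MDPs If and Only If Its Features Form an Orthocentric Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic-actor (CA) algorithm is obtained from actor-critic (AC) by making the actor the faster recursion. It is known to be sound for look-up tables under discounting, and it has been proposed for average reward problems with general linear features. We determine exactly which features it can be used with.

Consider CA on a single trajectory with a projected softmax actor, and call a finite set of feature vectors safe if CA finds an optimal policy whenever these features represent the optimal value function. We prove that a set is safe if and only if it is the vertex set of an orthocentric simplex, that is, a simplex whose disjoint edges are perpendicular. The proof identifies all vector fields that the critic can be made to follow.

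We also show that failure does not require approximation error. For every $\epsilon>0$, there are an MDP and an invertible feature matrix within $\epsilon$ of the identity for which AC reaches the optimum almost surely, while CA can oscillate forever with probability arbitrarily close to one.

## 1 Introduction

Actor-critic methods couple a policy recursion with a temporal difference (TD) recursion for the value function. When the critic is faster, the scheme resembles policy iteration (Konda and Borkar 1999). Bhatnagar, Borkar, and Guin (2023) showed that the opposite order resembles value iteration and also converges, for discounted problems with a look-up table.

Panda and Bhatnagar (2025) took this critic-actor scheme to the average reward setting with a linear critic. They associated a differential inclusion (DI) with the slow critic and described the limit of the algorithm, supposing that solutions of the DI have one. This leaves the basic question open: for which function approximators may the timescales be reversed?

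We answer this question for a softmax actor with one bounded parameter per state-action pair, so that the critic is the only source of generalization. The answer depends on the angles between feature vectors, and not only on the functions that they span.

The mechanism is simple. Under a greedy actor, the most underestimated states have nonnegative mean TD error, and this turns out to be the only restriction on the direction in which the critic can be driven. For an orthocentric simplex, it leads to quantities that are monotone along the dynamics. For every other feature set, it leaves room for a false attractor.

***Main Contributions:***

(*a*) We prove that CA converges to the optimum on all realizable communicating MDPs if and only if the features form an orthocentric simplex (Theorem 1). In particular, a safe $d$-dimensional critic distinguishes at most $d+1$ classes of states.

(*b*) We characterize the attainable mean fields of the critic, up to scaling and uniform approximation, by an explicit family of cones (Theorem 2).

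(*c*) We separate CA from AC using features that represent every function exactly and are arbitrarily close to a look-up table (Theorem 3).

Theorems 1 and 3 concern the stochastic algorithm under Markovian sampling.

**Notation:** Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm or its operator norm. We write $\operatorname{conv}$ for the convex hull. Discrete time is $t$ and continuous time is $\tau$.

## 2 Related Work

Two-timescale AC is analysed by Konda and Borkar (1999) and Bhatnagar et al. (2009). Finite-time bounds for CA are stated by Panda and Bhatnagar (2025) and sharpened in arXiv:2510.04189. Remark 2 explains how the former relate to our counterexamples.

For value-based control, state aggregation has long been known to be well behaved under discounting (Tsitsiklis and Van Roy 1996). With general features, approximate value iteration may have no fixed point (de Farias and Van Roy 2000), and learning with a greedy actor may diverge (Fairbank and Alonso 2012).

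The closest negative results concern linear Q-learning. Gopalan and Thoppe (2022) describe it by a DI and exhibit suboptimal attractors, even when the optimal Q-function is representable. Mehta and Meyn (2026) give a representable example with two solutions of the projected Bellman equation. These are individual examples, whereas we decide the question for every feature set. Moreover, our example in Theorem 3 has only one solution of the projected Bellman equation, up to additive constants.

Achiam, Knight, and Abbeel (2019) pointed to off-diagonal entries of the feature kernel as a source of instability in off-policy Q-learning. Theorem 3 shows that arbitrarily small ones can defeat an on-policy method.

| Reference | Algorithm | Features | Conclusion |
|---|---|---|---|
| Bhatnagar, Borkar, and Guin (2023) | Discounted CA | Look-up table | Convergence |
| Panda and Bhatnagar (2025) | Average reward CA | Linear | Conditional convergence |
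| Gopalan and Thoppe (2022); Mehta and Meyn (2026) | Discounted Q-learning | Realizable | Examples of false equilibria |
| Theorem 1 | Average reward CA | Realizable | Necessary and sufficient condition |
| Theorem 3 | Average reward CA and AC | Invertible | AC converges, CA oscillates |

*Table 1: Comparison with related works.*

To pass from the recursions to the DI we use standard tools: the Poisson equation (Benveniste, Métivier, and Priouret 1990), timescale separation (Borkar 1997), projected ODEs (Kushner and Yin 2003) and set-valued limits (Benaïm, Hofbauer, and Sorin 2005). Orthocentric simplices are classical; see Edmonds, Hajja, and Martini (2005).

## 3 The Framework and Algorithm

### 3.1 Markov Decision Process

Let $(S,A,P,r)$ be a finite MDP. A stationary policy $\pi$ has transition matrix $P_\pi$ and reward vector $r_\pi$. When its stationary distribution $\mu_\pi$ is unique, its average reward is $L(\pi)=\mu_\pi^\top r_\pi$.

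The actor uses $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ with $\theta\in D=[-R,R]^{S\times A}$. We abbreviate $L(\pi_\theta)$ to $L(\theta)$, and similarly for $\mu_\theta$ and $P_\theta$. The resulting policy class $\Pi_R$ is a product, over states, of the polytope of probability vectors $p$ with $p_a\le e^{2R}p_b$ for all $a,b$.

**Assumption 1.** The MDP is communicating, that is, the uniform policy induces an irreducible chain.

Every policy in $\Pi_R$ then induces an irreducible chain. Regard the vertices of the polytope as actions. The standard theory (Puterman 1994, Chapter 8) gives a function $V^*$, unique up to a constant, such that

$$
L^*+V^*(s)=\max_{\pi\in\Pi_R}(r_\pi+P_\pi V^*)(s),\qquad L^*=\max_{\pi\in\Pi_R}L(\pi).
$$

Optimality always refers to the class $\Pi_R$.

### 3.2 Function Approximation

The critic is $V_v(s)=\phi(s)^\top v$. The *feature set* is $F=\phi(S)=\{f_1,\dots,f_m\}$, where the $f_i$ are distinct. Several states may share a feature vector. An MDP together with a feature map is called an *instance*.

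Let $E=\operatorname{span}\{f_i-f_j\}$. The component of $v$ orthogonal to $E$ adds a constant to $V_v$ and never affects a TD error. The component in $E$ follows the algorithm below with $\phi$ replaced by its projection onto $E$, which merely translates $F$. We therefore assume $F\subset E$ and $v\in E$ throughout.

**Assumption 2 (Realizability).** There is $v^*\in E$ such that $V_{v^*}-V^*$ is constant.

### 3.3 Two-Timescale Critic-Actor Algorithm

We study the version used in the asymptotic analysis of Panda and Bhatnagar (2025), in which the actor is projected and the critic is not. Let $\Gamma$ be the projection onto $D$.

**Algorithm 1.** Fix $s_0,L_0,v_0$ and $\theta_0\in D$. For $t=0,1,\dots$, draw $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_{t+1}\sim P(\cdot|s_t,a_t)$, put $r_t=r(s_t,a_t)$, and set

$$
\begin{aligned}
\delta_t&=r_t-L_t+V_{v_t}(s_{t+1})-V_{v_t}(s_t),\\
L_{t+1}&=L_t+\gamma_t(r_t-L_t),\\
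v_{t+1}&=v_t+\beta_t\delta_t\phi(s_t),\\
\theta_{t+1}&=\Gamma\big(\theta_t+\alpha_t\delta_t\nabla\log\pi_{\theta_t}(a_t|s_t)\big).
\end{aligned}
$$

The step-sizes are

$$
\alpha_t=\frac{c_\alpha}{(t+t_0)^{\nu}},\qquad
\beta_t=\frac{c_\beta}{(t+t_0)^{\sigma}},\qquad
\gamma_t=\frac{c_\gamma}{(t+t_0)^{\min(\nu,\sigma)}},
$$

where $c_\alpha,c_\beta,c_\gamma>0$, $t_0\ge1$ and $\nu,\sigma\in(1/2,1]$. The algorithm is CA if $\nu<\sigma$ and AC if $\sigma<\nu$.

## 4 Asymptotic Convergence Analysis

Let $\mathcal G(v)$ be the set of *greedy* policies, those $\pi\in\Pi_R$ that maximize $r_\pi+P_\pi V_v$ at every state. Define

$$
h(v,\pi)=\sum_s\mu_\pi(s)\big[r_\pi+P_\pi V_v-V_v-L(\pi)\big](s)\,\phi(s).
$$

Appendix A.1 shows that the critic of CA is almost surely bounded and tracks the DI

$$
\dot v\in H(v):=\operatorname{conv}\{h(v,\pi):\pi\in\mathcal G(v)\}. \tag{1}
$$

The set $F$ is an *orthocentric simplex* if it is affinely independent and

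$$
\langle f_i-f_j,\,f_k-f_l\rangle=0\quad\text{for all distinct }i,j,k,l.
$$

We say that CA *fails* on an instance if there are $c>0$ and a nonempty open set $O\subset E$ with the following property. For every $v_0\in O$, all $s_0,L_0,\theta_0$, and all CA step-size constants and exponents,

$$
\Pr\Big(\limsup_{t\to\infty}L(\theta_t)\le L^*-c\Big)\longrightarrow1\quad\text{as }t_0\to\infty.
$$

It *fails by oscillation* if this remains true when the event also requires that $v_t$ have no limit.

**Theorem 1 (Classification of features).** *Let $F$ be a nonempty finite set of vectors.*

*(i) Suppose $F$ is an orthocentric simplex. For every $R>0$ and every instance with feature set $F$ satisfying Assumptions 1 and 2, CA satisfies $v_t\to v^*$ and $L(\theta_t)\to L^*$ almost surely. This holds for all initial conditions and all the CA step-sizes above.*

*(ii) Otherwise, for every sufficiently large $R$, CA fails on some two-action instance with feature set $F$ satisfying Assumptions 1 and 2. If $F$ is affinely independent, it fails by oscillation.*

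*Proof.* See Appendices A.3 and A.4. ∎

Part (i) covers look-up tables and state aggregation, with arbitrary scalings, an added bias feature, or a reference class with zero feature. It also covers every triangle, and orthocentric simplices with an obtuse angle, which are not translates of orthogonal families.

Part (ii) covers every set of more than $d+1$ vectors in $\mathbb R^d$. It also covers a look-up table augmented with indicators of two disjoint groups of at least two states each.

The classification rests on the next result. Call $k$ a *minimizer* at $v$ if $\langle v,f_k\rangle=\min_l\langle v,f_l\rangle$. Let $\mathcal C(v)$ be the convex cone generated by the vectors $f_i-f_j$ for which $j$ is not a minimizer at $v$, with $\mathcal C(0)=\{0\}$.

**Theorem 2 (Attainable critic dynamics).**

*(i) Under Assumptions 1 and 2, $H(v)\subset\mathcal C(v-v^*)$ for all $v$.*

*(ii) Let $\mathcal K\subset E\setminus\{0\}$ be compact, let $g:\mathcal K\to E$ be continuous with $g(v)\in\mathcal C(v)$, and let $\epsilon>0$. There is $\kappa>0$ such that, for every sufficiently large $R$, some communicating two-action instance with feature set $F$ has $V^*=0$ and*

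$$
\|\kappa^{-1}h(v,\pi)-g(v)\|<\epsilon,\qquad L(\pi)<L^*\qquad\text{for all }v\in\mathcal K,\ \pi\in\mathcal G(v).
$$

*Proof sketch.* Part (i) compares a greedy policy with an optimal one. For part (ii), we build a decision tree into the MDP. The greedy choices in the tree locate $v$, and the leaf then selects states whose TD errors push the critic in the direction $g(v)$. The details are in Appendix A.2.

## 5 Failure without Approximation Error

The counterexamples in Theorem 1 have many states per feature vector, so they represent $V^*$ but not every value function. The next result shows that removing this limitation does not rescue CA. Let $\Phi$ be the matrix with rows $\phi(s)^\top$, before the translation in Section 3.2.

**Theorem 3 (Separation of CA from AC).** *For every $\epsilon\in(0,1/2]$, there is an instance with a square feature matrix satisfying $\|\Phi-I\|\le\epsilon$, and with two actions of rewards $0$ and $-1$, that is irreducible under every policy. For all sufficiently large $R$:*

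*(i) AC satisfies $L(\theta_t)\to L^*=-1/(1+e^{2R})$ almost surely, from every initial condition.*

*(ii) CA fails by oscillation, with $\limsup_tL(\theta_t)\le-1/10$ on the failure event.*

*Proof sketch.* The states lie on two coupled rings, and the features damp every error except one travelling wave. In the trough of the wave, the actor pays to jump to states that look better. These payments deepen the trough, and the paying region travels with it. The details are in Appendix A.5. Part (i) is the standard AC argument and is included for completeness.

**Remark 1.** The failures can be arranged to start from $v_0=0$. Take $u\in O$ and add $\sum_{s'}P(s'|s,a)V_u(s')-V_u(s)$ to $r(s,a)$. This preserves realizability and all average rewards, and it translates (1) by $-u$.

**Remark 2.** Panda and Bhatnagar (2025) assume that

$$
\|\nabla\log\pi_{\theta_1}(a|s)-\nabla\log\pi_{\theta_2}(a'|s')\|\le K\|\theta_1-\theta_2\|
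$$

for all $s,s',a,a'$. Taking $\theta_1=\theta_2$ makes the score independent of the action. Since the score has mean zero, it vanishes. As printed, their hypothesis therefore admits only policies that do not depend on $\theta$, and our results do not contradict their statements.

Theorem 3 does show that their vanishing critic error cannot extend to the projected softmax actor. On the failure event, $h(v_t,\pi_{\theta_t})$ eventually stays away from zero. Hence $v_t$ stays away from the TD fixed point of $\pi_{\theta_t}$.

## 6 Future Work

Our counterexamples need a large box $D$, and the number of states in Theorem 3 grows as $\epsilon\to0$. It remains open how much deviation from orthocentricity can be tolerated when either quantity is fixed. Finite-time bounds in the orthocentric case and a classification for discounted problems are also of interest.

## References

- Achiam, J.; Knight, E.; and Abbeel, P. 2019. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894.
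- Benaïm, M.; Hofbauer, J.; and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Benveniste, A.; Métivier, M.; and Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Bhatnagar, S.; Borkar, V. S.; and Guin, S. 2023. Actor-critic or critic-actor? A tale of two time scales. *IEEE Control Systems Letters* 7.
- Bhatnagar, S.; Sutton, R. S.; Ghavamzadeh, M.; and Lee, M. 2009. Natural actor-critic algorithms. *Automatica* 45.
- Borkar, V. S. 1997. Stochastic approximation with two time scales. *Systems & Control Letters* 29.
- de Farias, D. P.; and Van Roy, B. 2000. On the existence of fixed points for approximate value iteration and temporal-difference learning. *J. Optim. Theory Appl.* 105.
- Edmonds, A. L.; Hajja, M.; and Martini, H. 2005. Orthocentric simplices and their centers. *Results in Mathematics* 47.
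- Fairbank, M.; and Alonso, E. 2012. The divergence of reinforcement learning algorithms with value-iteration and function approximation. arXiv:1107.4606.
- Gopalan, A.; and Thoppe, G. 2022. Does DQN learn? arXiv:2205.13617.
- Improving sample complexity of critic-actor algorithms. 2025. arXiv:2510.04189.
- Konda, V. R.; and Borkar, V. S. 1999. Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.* 38.
- Kushner, H. J.; and Yin, G. 2003. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer.
- Mehta, P.; and Meyn, S. 2026. Optimistic training and convergence of Q-learning. arXiv:2602.06146.
- Panda, P.; and Bhatnagar, S. 2025. Two-timescale critic-actor for average reward MDPs with function approximation. *AAAI*. arXiv:2402.01371.
- Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

## A Appendix

We first connect the algorithm with (1). We then prove Theorem 2, the two parts of Theorem 1, and Theorem 3.

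### A.1 From the Recursions to the Differential Inclusion

Let $z_t=(v_t,L_t,\theta_t)$, and let $\mathcal F_t$ be the history up to $s_t$. The sequence $L_t$ is deterministically bounded, because its update is a convex combination once $\gamma_t\le1$. Put

$$
Q_v(s,a)=r(s,a)+\sum_{s'}P(s'|s,a)V_v(s'),\qquad \bar Q_{v,\theta}(s)=\sum_a\pi_\theta(a|s)Q_v(s,a).
$$

At fixed $z=(v,L,\theta)$, the stationary means of the update directions for $L$ and $v$ are $L(\theta)-L$ and $h(v,\pi_\theta)+(L(\theta)-L)\sum_s\mu_\theta(s)\phi(s)$. For $\theta(s,a)$, the mean is

$$
\mu_\theta(s)\pi_\theta(a|s)\big[Q_v(s,a)-\bar Q_{v,\theta}(s)\big]=\mu_\theta(s)\frac{\partial\bar Q_{v,\theta}(s)}{\partial\theta(s,a)}. \tag{2}
$$

We will repeatedly use the standard identity

$$
\sum_s\mu_\pi(s)f(s)(P_\pi f-f)(s)=-\frac12\sum_{s,s'}\mu_\pi(s)P_\pi(s,s')\big(f(s')-f(s)\big)^2. \tag{3}
$$

**Lemma 1 (Stability).** *Under Assumption 1, $\sup_t\|v_t\|<\infty$ almost surely, for both CA and AC.*

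*Proof.* Write $V_t=V_{v_t}$ and $d_t=V_t(s_{t+1})-V_t(s_t)$, and set

$$
Y_t=1+\|v_t\|^2-\beta_tV_t(s_t)^2.
$$

For large $t$, $Y_t$ is within a factor of two of $1+\|v_t\|^2$. Expand $\|v_{t+1}\|^2$ and use $2d_tV_t(s_t)=V_t(s_{t+1})^2-V_t(s_t)^2-d_t^2$. Since $\beta_t-\beta_{t+1}=O(\beta_t^2)$, we obtain

$$
Y_{t+1}-Y_t=-\beta_td_t^2+O\big(\beta_t\sqrt{Y_t}\big)+O(\beta_t^2Y_t).
$$

Action probabilities are bounded below. Hence there is $\ell$ such that, given any history, the next $\ell$ transitions visit all states with probability bounded below. On that event,

$$
\sum_{k=t}^{t+\ell-1}\big(V_t(s_{k+1})-V_t(s_k)\big)^2\ge\frac{(\max V_t-\min V_t)^2}{\ell}.
$$

The right side is at least a constant times $\|v_t\|^2$, because $v_t\in E$. Within the block, $\|v_k-v_t\|=O(\beta_t\sqrt{Y_t})$. So there are $c,B,C>0$ such that, for large $t$,

$$
\mathbb E[Y_{t+\ell}-Y_t\mid\mathcal F_t]\le-c\beta_t(Y_t-B),\qquad |Y_{t+\ell}-Y_t|\le C\beta_tY_t.
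$$

For $\Psi_t=1+((Y_t-B)^+)^2$, this gives $\mathbb E[\Psi_{t+\ell}\mid\mathcal F_t]\le(1+C'\beta_t^2)\Psi_t$. As $\sum\beta_t^2<\infty$, supermartingale convergence bounds $\Psi_t$ along multiples of $\ell$. The claim follows. ∎

For each recursion, multiply the difference between the update direction and its stationary mean at $z_t$ by the step-size. Let $\xi_t$ collect these three terms.

**Lemma 2 (Noise).** *Fix $B$ and let $T=\inf\{t:\|v_t\|>B\}$. The series $\sum_{t<T}\xi_t$ converges almost surely. The supremum of the norms of its partial sums tends to zero in probability as $t_0\to\infty$.*

*Proof.* Let $G_t$ be one of the update directions, with conditional mean $g_{z_t}(s_t)$ and stationary mean $\bar g(z_t)$. The function

$$
u_z=(I-P_\theta+\mathbf 1\mu_\theta^\top)^{-1}\big(g_z-\bar g(z)\big)
$$

is smooth in $z$ and satisfies $u_z-P_\theta u_z=g_z-\bar g(z)$. Therefore

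$$
\begin{aligned}
G_t-\bar g(z_t)={}&\big[G_t-g_{z_t}(s_t)+u_{z_t}(s_{t+1})-P_{\theta_t}u_{z_t}(s_t)\big]\\
&+\big[u_{z_t}(s_t)-u_{z_{t+1}}(s_{t+1})\big]+\big[u_{z_{t+1}}(s_{t+1})-u_{z_t}(s_{t+1})\big].
\end{aligned}
$$

For $t<T$, the first bracket is a bounded martingale difference, the second telescopes, and the third is $O(\alpha_t+\beta_t+\gamma_t)$. Multiply by the step-size. Apply martingale convergence and Doob's inequality to the first bracket, and summation by parts to the second. Both claims follow, since $\sum_t(\alpha_t+\beta_t+\gamma_t)^2$ is finite and tends to zero as $t_0\to\infty$. ∎

In a *projected ODE* on $D$, each coordinate follows the given field, except that it stops when it is on the boundary and the field points outward. Its solutions are given by coordinatewise Skorokhod reflection, which is continuous in the uniform norm. Thus uniform limits of solutions are solutions. So are uniform limits of projected recursions whose step-sizes and accumulated errors vanish (Kushner and Yin 2003).

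**Lemma 3.** *(a) Every rest point $\theta$ of the projected ODE with field (2) satisfies $\pi_\theta\in\mathcal G(v)$.*

*(b) Consider a projected ODE with field $(\omega_i\partial_if)_i$, where $f$ and $\omega_i>0$ are smooth. If every rest point maximizes $f$ on $D$, then every solution on $(-\infty,0]$ is constant and maximizes $f$.*

*Proof.* (a) At a rest point, $\theta(s,a)=R$ when $Q_v(s,a)>\bar Q_{v,\theta}(s)$, and $\theta(s,a)=-R$ when the reverse strict inequality holds. For every $\theta'\in D$, it follows that

$$
\sum_ae^{\theta'(s,a)}\big[Q_v(s,a)-\bar Q_{v,\theta}(s)\big]\le\sum_ae^{\theta(s,a)}\big[Q_v(s,a)-\bar Q_{v,\theta}(s)\big]=0.
$$

Thus $\bar Q_{v,\theta'}(s)\le\bar Q_{v,\theta}(s)$.

(b) Along a solution, $\dot f=\sum_i\dot\theta_i^2/\omega_i$ almost everywhere. The solutions on $(-\infty,0]$ form a compact set that is closed under backward shifts. Choose one that minimizes $f(\theta(0))$. Along it $f$ must be constant, so it is a rest point and maximizes $f$. Hence $f\equiv\max_Df$ along every such solution, which forces $\dot\theta=0$. ∎

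Consider a sequence of segments of sample paths, possibly with different values of $t_0$. Call it *regular* if the iterates are uniformly bounded, and both the largest step-size and the largest norm of a sum of consecutive $\xi_t$ in the $n$th segment tend to zero. By Lemmas 1 and 2, the tails of almost every run form a regular sequence.

**Lemma 4 (Tracking).** *Take a regular sequence of segments of CA.*

*(a) Let $t_n$ lie in the $n$th segment, and suppose that the sum of $\alpha_t$ from the start of that segment to $t_n$ tends to infinity. Then every limit point $(v,L,\theta)$ of $z_{t_n}$ satisfies $\pi_\theta\in\mathcal G(v)$ and $L=L(\theta)$.*

*(b) The linear interpolations of $v_t$ on the timescale $\sum\beta_t$ are uniformly Lipschitz, and their locally uniform limits solve (1).*

*Proof.* (a) Interpolate $z_t$ on the timescale $\sum\alpha_t$, placing $t_n$ at time zero. The interpolations are uniformly Lipschitz, so a subsequence converges locally uniformly on $(-\infty,0]$. In the limit, $v$ is constant because $\beta_t/\alpha_t\to0$, and $\theta$ solves the projected ODE with field (2).

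Lemma 3 with $f=\sum_s\bar Q_{v,\theta}(s)$ shows that $\theta$ is constant and greedy. Finally, $\dot L=(c_\gamma/c_\alpha)(L(\theta)-L)$, whose only bounded solution on $(-\infty,0]$ is $L\equiv L(\theta)$.

(b) The update directions are bounded, which gives the Lipschitz property. Any fixed positive time on the slow scale corresponds to a diverging time on the fast scale, so (a) applies there. The graph of $\mathcal G$ is closed and $h$ is continuous. Near an interior time $\tau$, the mean critic directions therefore lie in any prescribed neighbourhood of $H(v(\tau))$ for large $n$. This set is compact and convex, and the noise sums vanish. Hence it contains $\dot v(\tau)$ whenever that derivative exists. ∎

Let $W_1,\dots,W_J$ be smooth functions on $E$. Suppose that $\mathcal K=\{\max_jW_j\le0\}$ is compact and $O=\{\max_jW_j<0\}$ is nonempty. We call $\mathcal K$ a *trap* if, for all $v\in\mathcal K$ and $\pi\in\mathcal G(v)$,

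$$
L(\pi)<L^*,\qquad\text{and}\qquad\langle\nabla W_j(v),h(v,\pi)\rangle<0\ \text{ whenever }W_j(v)=0.
$$

**Lemma 5.** *If a communicating instance has a trap, then CA fails on it. If also $0\notin H(v)$ throughout the trap, then CA fails by oscillation.*

*Proof.* Fix $v_0\in O$, and suppose that the probability of ever leaving $\mathcal K$ does not tend to zero as $t_0\to\infty$. By Lemma 2, we can select a regular sequence of paths, each stopped at its first exit.

The speed is bounded, so each exit takes slow time at least some $\tau_0>0$. By Lemma 4, the final stretches of length $\tau_0$ have a limit that solves (1), lies in $\mathcal K$, and ends at a point where some $W_j=0$. The trap condition and the closed graph of $\mathcal G$ make $W_j$ strictly decreasing near that endpoint. Then $W_j>0$ just before it, a contradiction.

So the run stays in $\mathcal K$ with probability tending to one. On that event, Lemma 4(a) gives, almost surely,

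$$
\limsup_tL(\theta_t)\le\max\{L(\pi):v\in\mathcal K,\ \pi\in\mathcal G(v)\}<L^*.
$$

If $v_t\to\bar v$, then Lemma 4(b) gives $0\in H(\bar v)$. ∎

Let $\mathcal G_\infty(v)$ denote the greedy set among all stationary policies.

**Lemma 6.** *Suppose that every stationary policy has a unique stationary distribution. Let a strict inequality between continuous functions of $(v,\pi,\mu_\pi)$ hold for all $v$ in a compact set and all $\pi\in\mathcal G_\infty(v)$. Then it holds, with a uniform margin, for all such $v$ and all $\pi\in\mathcal G(v)$ once $R$ is large.*

*Proof.* Uniqueness makes $\mu_\pi$ continuous in $\pi$. If $R_n\to\infty$, $v_n\to v$, and $\pi_n$ is greedy for $v_n$ in $\Pi_{R_n}$, then every limit point of $\pi_n$ belongs to $\mathcal G_\infty(v)$. The claim follows by compactness. ∎

### A.2 Proof of Theorem 2

**Part (i).** Let $e=V_{v-v^*}$, and let $e_i$ be its value on $S_i=\phi^{-1}(f_i)$. Fix $\pi^*\in\mathcal G(v^*)$. For $\pi\in\mathcal G(v)$,

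$$
r_\pi+P_\pi V_v-V_v-L(\pi)\ \ge\ r_{\pi^*}+P_{\pi^*}V_v-V_v-L^*\ =\ P_{\pi^*}e-e.
$$

Multiply by $\mu_\pi$ and sum over $S_i$. This gives $h(v,\pi)=\sum_iw_if_i$ with

$$
\sum_iw_i=0,\qquad w_i\ge\sum_jq_{ij}(e_j-e_i), \tag{4}
$$

where $q_{ij}=\sum_{s\in S_i,\,s'\in S_j}\mu_\pi(s)P_{\pi^*}(s,s')$.

The $q_{ij}$ are nonnegative and have row sums at most one. They are positive on the edges of a strongly connected graph that does not depend on $\pi$. These properties survive convex combinations, so every element of $H(v)$ has a representation (4).

If $v\ne v^*$, then $e$ is not constant, and some edge leaves its set of minimizers. We conclude that

$$
\begin{gathered}
w_i\ge0\text{ at every minimizer }i\text{ of }e,\\
\text{and }w_i>0\text{ at some minimizer if }v\ne v^*.
\end{gathered} \tag{5}
$$

A vector $\sum_iw_if_i$ with $\sum_iw_i=0$ is a nonnegative combination of differences $f_i-f_j$ with $w_j<0$. Thus (5) proves part (i).

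**Part (ii).** Write $V_i=\langle v,f_i\rangle$.

*Step 1: Discretizing the field.* For each $u\in\mathcal K$, choose a minimizer $k(u)$ and a representation

$$
g(u)=\sum_{i,j}\lambda^u_{ij}(f_i-f_j),\qquad\lambda^u_{ij}\ge0,
$$

where $j$ ranges over the non-minimizers at $u$. Such indices exist because $u\ne0$.

By compactness, there are $c>0$ and finitely many points $u$, with relatively open neighbourhoods $O_u$ covering $\mathcal K$, such that

$$
\|g(v)-g(u)\|<\epsilon/2,\qquad V_j-V_{k(u)}>c \tag{6}
$$

for all $v\in O_u$ and all non-minimizers $j$ at $u$. By adding weight to pairs $(j,j)$, we arrange that $\sum_{i,j}\lambda^u_{ij}=\Lambda>0$ is the same for all these $u$.

The differences $V_i-V_1$ determine $v$. A fine grid in these differences gives hyperplanes $V_{i_n}-V_{j_n}=c_n$, $1\le n\le N$, which involve every feature. We orient them so that $c_n\ge0$.

A string $\omega\in\{0,1\}^N$ defines a closed cell: require $V_{i_n}-V_{j_n}\ge c_n$ if $\omega_n=1$, and $V_{i_n}-V_{j_n}\le c_n$ if $\omega_n=0$. By the Lebesgue number lemma, the grid can be chosen so that the part of each cell in $\mathcal K$ lies in some $O_{u(\omega)}$.

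*Step 2: The instance.* Fix a small $\eta>0$. The states are the binary strings of length at most $N$, together with states $\mathrm{free}_i$ and $\mathrm{paid}_{jk}$. The empty string is the root and has feature $f_1$.

- At a string of length $n-1<N$, action 1 earns $-c_n$ and appends a 1, leading to a state with feature $f_{i_n}$. Action 0 earns 0 and appends a 0, leading to a state with feature $f_{j_n}$.
- At a leaf $\omega$, both actions earn 0. With $u=u(\omega)$, a pair $(i,j)$ is drawn with probability $\lambda^u_{ij}/\Lambda$. The next state is $\mathrm{free}_i$ or $\mathrm{paid}_{j,k(u)}$, each with probability $1/2$.
- The state $\mathrm{free}_i$ has feature $f_i$ and reward 0. It returns to the root with probability $\eta$ and otherwise stays put.
- The state $\mathrm{paid}_{jk}$ has feature $f_j$ and returns to the root with probability $\eta$. Otherwise, action 1 stays put and action 0 moves to $\mathrm{free}_k$. These actions earn $-(1-\eta)c$ and 0, respectively.

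Delete the states that cannot be reached from the root. Every policy returns to the root, so the MDP is communicating and Lemma 6 applies.

*Step 3: The mean field.* Let $v\in\mathcal K$ and $\pi\in\mathcal G_\infty(v)$. At depth $n-1$, the advantage of action 1 over action 0 is $V_{i_n}-V_{j_n}-c_n$. Hence every leaf reached from the root has a cell containing $v$. At $\mathrm{paid}_{jk}$, the advantage is $(1-\eta)(V_j-V_k-c)$. By (6), it is positive at every paid state that is reached.

An excursion from the root therefore spends $N+1$ steps in the tree. It then spends $1/\eta$ steps on average in a single state, which is free or paid with equal probability. Uniformly in $v$ and $\pi$, the tree has stationary mass $O(\eta)$, and $L(\pi)=-c/2+O(\eta)$.

The mean TD error is $c/2+O(\eta)$ at the free states and $-c/2+O(\eta)$ at the paid states that are reached. Averaging over the leaf gives

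$$
h(v,\pi)=\frac{c}{4\Lambda}\,\mathbb E_\omega\big[g(u(\omega))\big]+O(\eta).
$$

Set $\kappa=c/(4\Lambda)$. By (6), a small $\eta$ gives $\|\kappa^{-1}h(v,\pi)-g(v)\|<\epsilon$ and $L(\pi)<0$.

*Step 4: Finite $R$.* Subtract $\max_{\pi\in\Pi_R}r_\pi(s)$ from both rewards at each state $s$. This leaves the greedy sets unchanged and makes $V^*=0$ and $L^*=0$. The amounts subtracted tend to zero as $R\to\infty$, because the larger reward at each state was zero. Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 1(i)

If $m=1$, then $E=\{0\}$ and Lemma 4(a) suffices. Assume $m\ge2$.

*Step 1: Coordinates.* We use the classical fact that there are real numbers $k_i$ with

$$
\|f_i-f_j\|^2=k_i+k_j\qquad(i\ne j).
$$

For $m=2$ this is clear. For $m\ge3$, put $k_i=\langle f_j-f_i,f_l-f_i\rangle$ with $i,j,l$ distinct. Orthocentricity makes this independent of $j$ and $l$, and adding $k_i$ and $k_j$ gives the identity. At most one $k_i$ is nonpositive, so we may assume $k_2,\dots,k_m>0$.

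Write $v-v^*=\sum_ix_if_i$ with $\sum_ix_i=0$. This representation is unique by affine independence. In the notation of Appendix A.2,

$$
e_i-e_j=-\frac12\sum_lx_l\big(\|f_i-f_l\|^2-\|f_j-f_l\|^2\big)=k_ix_i-k_jx_j.
$$

Only differences enter (4) and (5), so we may replace $e_i$ there by $y_i=k_ix_i$. Along a solution of (1), $\dot x_i=w_i$ almost everywhere.

*Step 2: Local stability.* A polytope has finitely many vertices, so $\mathcal G(v)\subset\mathcal G(v^*)$ for $v$ near $v^*$. For $\pi\in\mathcal G(v^*)$, we have $L(\pi)=L^*$, and the bracket defining $h$ equals $P_\pi e-e$. By (3), $\|v-v^*\|$ is nonincreasing along solutions in a ball around $v^*$.

*Step 3: Bounded solutions.* We claim that $v\equiv v^*$ is the only bounded solution of (1) on $\mathbb R$. Suppose there is another. By Step 2, it stays away from $v^*$ as $\tau\to-\infty$. Taking a limit of backward shifts, we find $0<\delta<B$ for which the set

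$$
\mathcal X=\{\text{solutions on }\mathbb R\text{ with }\delta\le\|v(\tau)-v^*\|\le B\text{ for all }\tau\}
$$

is nonempty. This set is shift invariant. It is compact under locally uniform convergence, since $H$ is locally bounded and has a closed graph and convex values.

Let $M=\min_iy_i$. At almost every time, $M$ and all the $y_i$ are differentiable, and then

$$
\dot M=k_iw_i\quad\text{for every minimizer }i. \tag{7}
$$

Suppose first that $k_1>0$. By (5) and (7), $M$ is strictly increasing along every solution in $\mathcal X$. This is impossible for a solution that maximizes $M(0)$ over $\mathcal X$.

Now suppose that $k_1\le0$, and put $N=\min_{i\ge2}y_i-y_1$. While $N<0$, every minimizer $i$ differs from 1 and has $w_i\ge0$. Also, (4) gives $w_1\ge N$. Thus, almost everywhere on $\{N<0\}$,

$$
\dot N=k_iw_i+|k_1|w_1\ge|k_1|N.
$$

By Grönwall's inequality, the region $\{N\ge0\}$ is forward invariant.

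In this region 1 is a minimizer, so $w_1\ge0$. If $w_1=0$ at a time when (7) holds, then $w_i=0$ for every minimizer, contrary to (5). Hence $x_1$ is strictly increasing there. So $x_1(0)$ cannot attain a maximum on the compact set $\{v(\cdot)\in\mathcal X:N(0)\ge0\}$, and this set must be empty.

It follows that $N<0$ at all times along every solution in $\mathcal X$. Then (5) and (7) again make $M$ strictly increasing, which gives the same contradiction as before. The claim is proved.

*Step 4: The algorithm.* By Lemmas 1, 2 and 4(b), almost surely every limit point of $v_t$ lies on a bounded solution defined on $\mathbb R$. Hence $v_t\to v^*$. By Lemma 4(a), every limit point of $\pi_{\theta_t}$ belongs to $\mathcal G(v^*)$, so $L(\theta_t)\to L^*$. ∎

### A.4 Proof of Theorem 1(ii)

It suffices to find a compact set $\mathcal K=\{W\le0\}$ avoiding the origin, with $\{W<0\}$ nonempty, and a continuous field $g(v)\in\mathcal C(v)$ on it with $\langle\nabla W,g\rangle<0$ on $\{W=0\}$. Theorem 2(ii) with small $\epsilon$ then makes $\mathcal K$ a trap, and Lemma 5 applies. If $g$ has no zero on $\mathcal K$, a small $\epsilon$ also gives $0\notin H(v)$ there.

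**Case 1: $F$ is affinely dependent.** Some vertex $f_k$ of $\operatorname{conv}F$ lies in the affine hull of the other features. If all features are vertices, this follows from any affine dependence. Otherwise, express a non-vertex as a convex combination of vertices and solve for one of them.

Choose $u\in E$ at which $k$ is the only minimizer. Near $u$, the cone $\mathcal C(v)$ contains $\pm(f_i-f_j)$ for all $i,j\ne k$, so it equals $E$. Take $g(v)=u-v$ and $W(v)=\|v-u\|^2-\eta$ with $\eta>0$ small.

**Case 2: $F$ is affinely independent but not orthocentric.** Relabel so that $\langle f_1-f_2,f_3-f_4\rangle\ne0$. Choose $u\in E$ with

$$
\langle u,f_1\rangle=\langle u,f_2\rangle<\langle u,f_l\rangle\qquad(l\ge3).
$$

For a large constant $B$, write $v=Bu+\sum_ix_if_i$ with $\sum_ix_i=0$, and put $y=\langle v,f_1-f_2\rangle$.

The linear functions $x_1,x_2,y$ of $v-Bu$ are independent, since moving along $f_3-f_4$ changes $y$ but not $x_1$ or $x_2$. Complete them to linear coordinates with a vector $\zeta$, and set

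$$
p=\frac{x_1-x_2}{4},\qquad z=\frac{x_1+x_2}{2}-py.
$$

Then $(p,y,z,\zeta)$ are global smooth coordinates on $E$. Define $g$ by

$$
\dot p=-y+p(1-p^2-y^2),\qquad\dot y=p+y(1-p^2-y^2),\qquad\dot z=-z,\qquad\dot\zeta=-\zeta,
$$

and let $W=(p^2+y^2-1)^2+z^2+\|\zeta\|^2-\eta$ with $0<\eta<1$. The field has no zero on $\mathcal K$. On $\{W=0\}$,

$$
\dot W=-4(p^2+y^2)(p^2+y^2-1)^2-2z^2-2\|\zeta\|^2<0.
$$

It remains to check the cone condition. On the circle $p^2+y^2=1$, $z=0$, $\zeta=0$, we have $x_1=py+2p$ and $x_2=py-2p$. Therefore

$$
\dot x_1=1-2y^2-2y,\qquad\dot x_2=1-2y^2+2y.
$$

On this circle, $\dot x_1\ge1$ when $y\le0$, and $\dot x_2\ge1$ when $y\ge0$. For small $\eta$, these derivatives remain positive on the corresponding parts of $\mathcal K$.

For large $B$, no index $l\ge3$ is a minimizer anywhere on $\mathcal K$. In particular, $0\notin\mathcal K$. Index 1 is a minimizer only when $y\le0$, and index 2 only when $y\ge0$. Thus $g=\sum_i\dot x_if_i$ has coefficients that sum to zero and are nonnegative at every minimizer. Hence $g(v)\in\mathcal C(v)$. ∎

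### A.5 Proof of Theorem 3

#### The instance

Let $n$ be a large multiple of 4, let $\Delta=2\pi/n$, and let $\lambda>0$ be small. The states are pairs $(x,\chi)$, where $x$ is a multiple of $\Delta$ modulo $2\pi$ and $\chi=\pm1$. For functions on this state space, $\langle f,g\rangle$ is the average of $fg$ and $\|\cdot\|$ is the associated norm. Define

$$
\begin{aligned}
\partial f(x,\chi)&=\big(f(x+\Delta,\chi)-f(x,\chi)\big)/\Delta,\\
\mathcal Sf(x,\chi)&=f(x,-\chi)-f(x,\chi),\\
\mathcal Jf(x,\chi)&=\tfrac12f(x+\pi/2,\chi)+\tfrac12f(x-\pi/2,\chi)-f(x,\chi),
\end{aligned}
$$

and put $\mathcal L=\partial+\mathcal S$. Action $a\in\{0,1\}$ has transition matrix and reward

$$
P_a=I+\frac\Delta2(\mathcal L+a\lambda\mathcal J),\qquad r(s,a)=-\frac{a\lambda\Delta}{2}.
$$

For $\Delta\le1/2$ and $\lambda\le1$, these matrices are stochastic and every policy induces an irreducible chain. Multiplying the rewards and $v$ by a common positive constant preserves traps, so we will rescale the rewards to $0$ and $-1$ at the end. The best policy in $\Pi_R$ uses action 1 with probability $1/(1+e^{2R})$ everywhere.

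Let $\Omega$ be the orthogonal projection that removes the Fourier modes $0,\pm1$ in $x$. Set

$$
K=I+\epsilon\chi\Omega,\qquad\Phi=K^{1/2}.
$$

The matrix $K$ is symmetric, has eigenvalues $1$ and $1\pm\epsilon$, and fixes constants. Hence $\|\Phi-I\|\le\epsilon$, and $V=\Phi v$ ranges over the mean-zero functions as $v$ ranges over $E$.

#### Failure of CA

Describe a policy by its probability $p(s)$ of action 1. Let $\mathcal L_p=\mathcal L+\lambda p\mathcal J$, and let $\rho$ be the stationary density relative to the uniform distribution. Up to a fixed positive factor, the critic direction is

$$
\dot V=Kw,\qquad w=\rho\big(\mathcal L_pV-\lambda p+\lambda\langle\rho,p\rangle\big).
$$

Below, a dot denotes the derivative in this direction. Decompose $V$ orthogonally as

$$
V=V_1+U,\qquad V_1=Z\cos(x-\psi),\qquad U=u(x)+\chi b(x),\qquad\Omega u=u,
$$

with $Z\ge0$. Both $K$ and $\mathcal L$ preserve the splitting into $V_1$ and $U$. Moreover,

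$$
KV_1=V_1,\qquad KU=(u+\epsilon\Omega b)+\chi(b+\epsilon u).
$$

We work in the region $Z\le3$, $\|U\|\le1$. All constants below, including those in $O(\cdot)$, are independent of $n$, $\lambda$ and $p$.

*Step 1: The stationary density.* Write $\rho=1+\lambda\vartheta$. Then $\vartheta$ has mean zero, and stationarity gives $\mathcal L^*\vartheta=-\mathcal J(p\rho)$.

On the orthonormal basis $e^{ikx},\chi e^{ikx}$, with $-n/2<k\le n/2$, the eigenvalues of $\mathcal L$ are $z_k$ and $z_k-2$, where $z_k=(e^{ik\Delta}-1)/\Delta$. They satisfy

$$
|z_k|\ge2|k|/\pi,\qquad|z_k-2|\ge\max(|z_k|,2).
$$

The reciprocals of the nonzero eigenvalues are therefore square summable, uniformly in $n$. By Cauchy–Schwarz,

$$
\|\vartheta\|_\infty\le C\|\mathcal L^*\vartheta\|\le C'(1+\lambda\|\vartheta\|_\infty).
$$

For small $\lambda$, this gives $\|\vartheta\|_\infty=O(1)$ and $\rho\ge1/2$. The stationarity equation then gives $\|\partial^*\vartheta\|_\infty=O(1)$.

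Put $\|g\|_{H^1}=\|g\|+\|\partial g\|$. The discrete product rule gives $\|\partial^*(\vartheta g)\|\le C\|g\|_{H^1}$. Since $\rho\mathcal L_p-\mathcal L=\lambda\vartheta\mathcal L+\lambda\rho p\mathcal J$, we obtain

$$
\big|\langle g,(\rho\mathcal L_p-\mathcal L)f\rangle\big|\le C\lambda\min\big(\|g\|_{H^1}\|f\|,\ \|g\|\,\|f\|_{H^1}\big). \tag{8}
$$

Identity (3) takes the form

$$
\langle f,\rho\mathcal L_pf\rangle=-\frac12\Big\langle\rho,\ \Delta(\partial f)^2+(\mathcal Sf)^2+\frac{\lambda p}{2}\sum_\pm\big(f(x\pm\pi/2,\chi)-f\big)^2\Big\rangle. \tag{9}
$$

*Step 2: Damping of $U$.* Let $W_0=\frac12\langle U,K^{-1}U\rangle$, so that $\dot W_0=\langle U,w\rangle$. We have $\mathcal SU=-2\chi b$ and $\langle U,\mathcal LV_1\rangle=0$. Equations (8) and (9) give

$$
\dot W_0\le-\|b\|^2+O(\lambda).
$$

To control $u$, we add a cross term, as in hypocoercivity arguments. Let $G=\partial^{-1}\Omega$. The operators $G$, $\partial G$ and $\partial^*G$ have norm at most one, as do their adjoints.

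Put $X=\langle u,Gb\rangle$. Its gradient in $V$ is $g=Gb+\chi G^*u$, and $\|Kg\|_{H^1}=O(1)$. By (8),

$$
\begin{aligned}
\dot X&=\langle g,K\mathcal LV\rangle+O(\lambda)\\
&=\langle Gb,\ \partial u+\epsilon(\partial b-2b)\rangle+\langle u,G(\partial b-2b)\rangle+\epsilon\|u\|^2+O(\lambda)\\
&\ge\epsilon\|u\|^2-4\|u\|\|b\|-3\|b\|^2-O(\lambda).
\end{aligned}
$$

Set $W=W_0-\epsilon X/32$. Using $4\|u\|\|b\|\le\frac\epsilon2\|u\|^2+\frac8\epsilon\|b\|^2$, we find

$$
\frac14\|U\|^2\le W\le2\|U\|^2,\qquad\dot W\le-\frac{\epsilon^2}{64}\|U\|^2+O(\lambda). \tag{10}
$$

*Step 3: Persistence of the wave.* Since $\|V_1\|^2=Z^2/2$, the derivative of $Z^2/4$ is $\langle V_1,w\rangle$. Note that

$$
\sum_\pm\big(V_1(x\pm\pi/2)-V_1(x)\big)^2=2Z^2.
$$

Apply (9) to $V_1$, and apply (8) to $\langle V_1,\rho\mathcal L_pU\rangle$. With $\rho=1+O(\lambda)$, this gives

$$
\frac1\lambda\frac{d}{d\tau}\frac{Z^2}{4}=\Big\langle p,\ -V_1-\frac{Z^2}{2}\Big\rangle+O\Big(\lambda+\|U\|+\frac\Delta\lambda\Big). \tag{11}
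$$

Now let the policy belong to $\mathcal G_\infty(v)$. Then $p=1$ where $\mathcal JV>1$, and $p=0$ where $\mathcal JV<1$. We have $\mathcal JV=-V_1+\mathcal JU$, and $|\mathcal JU|\ge1/10$ on at most a fraction $400\|U\|^2$ of the states. Outside this exceptional set,

$$
p=0\ \text{ if }-V_1\le0.9,\qquad p=1\ \text{ if }-V_1\ge1.1.
$$

If $Z\ge6/5$ and $n$ is large, then $-V_1\ge1.1$ on at least one eighth of the states, because $\cos(\pi/8)>11/12$. It follows that

$$
\begin{aligned}
\langle p,-V_1-Z^2/2\rangle&\ge0.18/8-O(\|U\|^2)&&\text{if }Z=6/5,\\
\langle p,-V_1-Z^2/2\rangle&\le-1.5/8+O(\|U\|^2)&&\text{if }Z=3,\\
\langle\rho,p\rangle&\ge1/8-O(\lambda+\|U\|^2)&&\text{if }6/5\le Z\le3.
\end{aligned} \tag{12}
$$

The wave also keeps moving. With $g_1=-Z\sin(x-\psi)$, equation (8) gives

$$
\langle g_1,\dot V\rangle=\langle g_1,\partial V_1\rangle+O(\lambda)=Z^2/2+O(\lambda+\Delta). \tag{13}
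$$

*Step 4: The trap.* Let

$$
\mathcal K=\{(6/5)^2\le Z^2\le9,\ W\le q\}.
$$

Choose $q>0$ small, then $\lambda$ small relative to $\epsilon^2q$, and finally $n$ large enough that $\Delta/\lambda$ is small. By (10)–(12), every greedy direction points strictly inward at each of the three constraints. Throughout $\mathcal K$, we also have $\langle\rho,p\rangle>1/10$, and the expression in (13) is positive.

By Lemma 6, these strict inequalities persist for all large $R$. Rescale the rewards to $0$ and $-1$. Every greedy policy on the rescaled set then has average reward below $-1/10<L^*$, so this set is a trap. Positivity in (13) excludes $0\in H(v)$. Lemma 5 and its proof give part (ii).

#### Convergence of AC

Since $\Phi$ is invertible, the differential value function of $\pi_\theta$ is represented, up to a constant, by a vector $v(\theta)\in E$ that is smooth in $\theta$. Lemmas 1 and 2 apply to AC.

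Take limits on $(-\infty,0]$ as in Lemma 4(a), now on the fast scale $\sum\beta_t$. In the limit $\theta$ is constant, and boundedness forces $L\equiv L(\theta)$. Identity (3) and irreducibility then give, for some $c>0$,

$$
\frac{d}{d\tau}\|v-v(\theta)\|^2\le-c\|v-v(\theta)\|^2.
$$

Boundedness forces $v\equiv v(\theta)$. Thus $v_t-v(\theta_t)\to0$ almost surely.

By the policy gradient theorem, the field (2) at $v=v(\theta)$ equals $\nabla L(\theta)$. The limits of $\theta_t$ on the slow scale therefore solve the projected gradient ODE for $L$. At a rest point, Lemma 3(a) makes $\pi_\theta$ greedy for its own value function $V$. For every $\pi'\in\Pi_R$, we then have

$$
L(\pi')=\mu_{\pi'}^\top(r_{\pi'}+P_{\pi'}V-V)\le\mu_{\pi'}^\top(r_{\pi_\theta}+P_\theta V-V)=L(\theta).
$$

So all rest points are optimal. Lemma 3(b) shows that every limit point of $\theta_t$ is optimal, which proves part (i). ∎
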